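# Local Search for SaaS Clustering with Random Costs Can Be Slow from Every Cost-Independent Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study shift and interchange local search for clustering in Software as a Service (SaaS) networks with random installation costs. The costs are drawn independently from any fixed nonnegative distribution with bounded density and bounded support. We construct networks of size polynomial in $N$, with four clusters and fixed demands, that have the following property for large $N$. From every feasible allocation chosen independently of the costs, with probability at least $1-2^{-N}$, every sequence of feasible improving moves needs at least $2^N$ steps to reach a local optimum. Thus random costs, random restarts and an ideal pivot rule together do not guarantee fast convergence. In the same model, computing a local optimum reachable from the start is PSPACE-hard under randomized reductions. The proof forces the search to measure its own costs with increasing precision.

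*Keywords:* Local search, Smoothed analysis, Software as a Service, Complexity theory

## 1. Introduction

A provider of Software as a Service runs applications for many organizations on a number of clusters. Organizations on the same cluster share one installation of each application, so the provider's costs depend on how they are grouped. Van der Gaast et al. (2011) formalized this as the *SaaS Clustering Problem* (SaaSCP) and proved it NP-hard. They proposed a Tabu Search based on shifting one organization or interchanging two. In their experiments, with random installation costs and random starts, it converged within a few hundred iterations.

Such behavior is typical of local search, although exponentially slow examples are known for many problems. These examples usually meet three objections: the numbers are finely tuned, the start is chosen maliciously, or the rule that selects among improving moves is poor. It is natural to hope that removing all three features guarantees fast convergence, whatever the combinatorial structure of the instance.

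We show that this hope fails for the SaaSCP. We design the requests and demands of a network with four clusters, but have no control over the installation costs or the start. The costs may, for example, be independent and uniform on $[80,120]$, one of the distributions used by van der Gaast et al. The user may pick any feasible start that is independent of the costs, and may then select improving moves with full knowledge of the costs and unlimited computing power. With overwhelming probability, the number of moves is still exponential in a fixed power of the network size.

No such statement is possible for fixed costs, since the start could then be optimal. With random costs, the difficulty is that a long descent needs exponentially small improvements. These require sums of costs that nearly cancel, and a cost-independent start contains no information on where to find them. We make the descent find them itself. Improvements of order $2^{-n}$ let it compute for $2^n$ rounds, and it uses this time to assemble improvements of half the size.

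Section 2 defines the problem and reviews earlier work. Section 3 states the results and translates allocations into Boolean assignments. Section 4 gives the algorithm that assembles the small improvements. Section 5 forces every descent to execute it, and Section 6 concludes.

## 2. Problem and Related Work

Each organization $i\in I$ requests a set $K_i\subseteq K$ of applications and has a total demand $d_i$. We need only the case of four identical clusters of capacity $q$. An allocation $a$ of organizations to clusters is *feasible* if no cluster receives demand greater than $q$. Installing application $k$ costs $c_k$ on any cluster. All four clusters will always be open, so we omit the opening costs and minimize

$$\sum_{k\in K}c_k\,\bigl|\{a(i):k\in K_i\}\bigr|. \tag{1}$$

A *network* consists of all these data except the $c_k$. The $c_k$ are drawn independently from one *admissible* distribution, meaning one with a bounded density and bounded support in $[0,\infty)$.

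A *shift* moves one organization to another cluster. An *interchange* exchanges the clusters of two organizations. A move is *improving* if it preserves feasibility and strictly lowers (1). A *descent* is a sequence of improving moves that ends in a local optimum. A statement about all descents therefore covers all pivot rules.

### 2.1. Related Work

Johnson et al. (1988) founded the complexity theory of local search. For graph partitioning with interchanges, and for many other problems, there are weights and starts from which all descents are exponentially long, and computing a reachable local optimum is PSPACE-hard (Papadimitriou et al., 1990; Schäffer and Yannakakis, 1991). See Heimann et al. (2026) for recent lower bounds on all descents. In these results both the weights and the start are designed.

Smoothed analysis (Spielman and Teng, 2004) often eliminates such examples. With perturbed weights, single flips for Max-Cut converge in quasi-polynomial time (Etscheid and Röglin, 2017), and in polynomial time on complete graphs (Angel et al., 2017). Chen et al. (2023) give a quasi-polynomial bound for interchanges in the bisection of complete weighted graphs. Giannakopoulos et al. (2024) give general sufficient conditions for polynomial bounds.

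The closest work is by Michel and Scott (2024). For Max-Cut with moves of up to three vertices, random weights and a random initial cut, they construct $n$-vertex graphs on which *some* descent has length $2^{\Omega(\sqrt n)}$. The greedy rule avoids their long descents, and they ask whether a suitable pivot rule always helps for that neighborhood. We borrow their idea of producing prescribed tiny weights from sums of random weights, which rests on Lueker (1998). In their proof, a particular descent selects the right sums. Here every descent must discover them, from every cost-independent start. Our results concern the SaaSCP and do not settle their question for Max-Cut.

## 3. Computational Complexity and Boolean Formulation

### 3.1. Computational Complexity

**Theorem 1.** *In time polynomial in $N$ one can construct a network with four clusters that has feasible allocations, in which each application is requested by at most 13 organizations, and for which the following holds. For every admissible distribution, all sufficiently large $N$, and every feasible allocation $a$,*

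$$\Pr\bigl[\text{every descent from } a \text{ has at least } 2^N \text{ moves}\bigr]\ \ge\ 1-2^{-N}.$$

The network does not depend on the distribution. The next theorem shows that the outcome of a descent is also hard to obtain by other means.

**Theorem 2.** *Fix a language in PSPACE and an admissible distribution. For every sufficiently long word $x$ one can construct in polynomial time a network as in Theorem 1, with $N\ge|x|$, that has a further property. For every feasible $a$, with probability at least $1-2^{-N}$, membership of $x$ can be decided in polynomial time from $a$, the costs, and the end point of any descent from $a$.*

For example, let the costs be uniform on $[80,120]$. Suppose that on these networks a randomized polynomial-time algorithm chooses a feasible start, then reads digits of the costs, and with probability at least $3/4$ returns a local optimum reachable from that start. Sampling the digits on demand then gives $\mathrm{PSPACE}=\mathrm{BPP}$.

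**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *Take any list of at most $2^{N/2}$ feasible starts generated independently of the costs. With probability at least $1-2^{-N/2}$, all descents from all of them have at least $2^N$ moves.*
2. *Consider a Tabu Search that moves to the cheapest permitted feasible neighbor, and always permits a move that beats the best solution found. From a cost-independent feasible start, with probability at least $1-2^{-N}$, it needs at least $2^N$ iterations to reach a local optimum.*

*Proof.* The first part is a union bound. For the second, suppose the current allocation is the best so far and is not locally optimal. Its cheapest neighbor is then permitted and becomes the new best. Hence the search begins with a descent. □

### 3.2. On a Boolean Formulation

Let $V_0,V_1,V_2$ be disjoint nonempty sets of Boolean variables. Write $[\cdot]$ for an indicator. For a nonempty set $A$ of literals, let $\mathrm{Eq}(A)$ be 1 if they all have the same value, and 0 otherwise. We allow two kinds of *gain functions*:

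- $f_k=[C]$, where $C$ is a conjunction on $V_0\cup V_1$ or on $V_0\cup V_2$;
- $f_k=\mathrm{Eq}(A_1)+\mathrm{Eq}(A_2)$, where $A_i$ is a nonempty set of literals on $V_i$.

**Lemma 1.** *Given such functions, one can construct in polynomial time a network with four clusters whose feasible allocations, up to renaming the clusters, are the Boolean assignments. Feasible moves are flips of single variables, and (1) equals a constant minus the gain $\sum_kc_kf_k$.*

*Proof.* Call $V_1$ incident with clusters 1 and 2, $V_0$ with 2 and 3, and $V_2$ with 3 and 4. Number the variables $1,\dots,\nu$. For variable $i$ create two *twin* organizations of demand $3^i$, one for each of its literals. Put $q=3^{\nu+2}$. For each $j\le4$ create an *anchor* of demand $q-\sum3^i$, where the sum is over the variables incident with $j$. Give each organization a private application, which adds a constant to (1).

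Each anchor has demand above $q/2$, and the total demand is $4q$. So in a feasible allocation every cluster is full and contains one anchor, after which we name it. By uniqueness of ternary expansions, each cluster contains exactly one twin of every incident variable and no other twins. Conversely, every such allocation is feasible. Declare the literal on the lower-numbered cluster true.

No shift is feasible, and an interchange between two clusters is feasible only for equal demands. Thus the feasible moves are the interchanges of twins.

Consider a conjunction $C$ on $V_0\cup V_1$. Its application is requested by anchors 1, 3 and 4 and, for each literal of $C$, by the twin that is absent from cluster 2 when that literal is true. It is installed $4-[C]$ times. For $V_0\cup V_2$, exchange the roles of clusters 2 and 3. An application of the second kind is requested by the organizations in $A_1\cup A_2$. It is installed $4-\mathrm{Eq}(A_1)-\mathrm{Eq}(A_2)$ times. □

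From now on we work with flips that increase the gain. We scale the costs so that the largest point of their support is 1, which does not affect the improving moves. Let $\mu>0$ be their mean and $\phi$ a bound on their density. Throughout, $N$ is sufficiently large, and "polynomial" refers to $N$.

## 4. Calibration Algorithm

### 4.1. Terminology

We first describe how a function with freely chosen coefficients can enforce a computation.

- A *position counter* is a twisted ring counter with bits $t_1,\dots,t_L$, where $L\ge3$. The word $1^p0^{L-p}$ is position $p$ for $0\le p\le L$, and $0^p1^{L-p}$ is position $L+p$ for $0<p<L$. Define
$$\chi_0=\bar t_1\bar t_L,\qquad \chi_L=t_1t_L,\qquad \chi_p=t_p\bar t_{p+1},\quad \chi_{L+p}=\bar t_pt_{p+1}\quad(0<p<L).$$
At position $p$, only $\chi_p$ is true. Flipping a counter bit either leads to position $p\pm1$ modulo $2L$, or keeps $\chi_p$ true and makes two more indicators true.

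- A *program* assigns to each position three integer functions of the other variables, which we call data. They are a *violation* $h_p\ge0$, a *work* $w_p$ with $0\le w_p<B$, and a *remaining time* $T_p$ with $1\le T_p\le T_{\max}$. Each is a sum of polynomially many terms on at most three variables. With $H=B(T_{\max}+1)$, the *potential* of the program is
$$-\sum_p\chi_p\,(BT_p+Hh_p+w_p). \tag{2}$$

- A *register* is a pair of variables $r,r'$ that stores one bit. Its *lock* is $[r\ne r']$. We write $\mathrm{locks}$ for the sum of the locks of all registers of the program.

**Lemma 2.** *Suppose that the counter is at position $p$ and $h_p=0$.*

1. *A flip lowers the potential if it makes several indicators true, or if the violation at the resulting position is positive.*
2. *A move to an adjacent position $p'$ with $h_{p'}=0$ raises the potential if $T_{p'}<T_p$, and lowers it if $T_{p'}>T_p$.*
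3. *A data flip that preserves $h_p$ and $T_p$ changes the potential by minus the change in $w_p$.*

*Proof.* Every additional true indicator contributes a negative amount. At a single position, the potential exceeds $-H$ if the violation is zero and is below $-H$ otherwise. This gives part 1. Part 2 follows from $0\le w_p,w_{p'}<B$, and part 3 is immediate. □

Thus, when $T_{p-1}>T_p>T_{p+1}$, increasing flips keep the violation at zero and never move the counter back. Advancing is increasing exactly when $h_{p+1}=0$.

A *gate* $r:=\gamma(u,v)$, whose inputs belong to other registers, occupies two positions:

| Position | Violation | Work |
|---|---|---|
| write | all locks except that of $r$ | $[r\ne\gamma(u,v)]+[r'\ne\gamma(u,v)]$ |
| check | $\mathrm{locks}+[r\ne\gamma(u,v)]$ | $0$ |

At the write position the other registers are frozen. Correcting $r$ or $r'$ raises the potential, and spoiling either lowers it. The counter can advance exactly when both are correct. At the check position all registers are frozen. So every maximal increasing sequence executes the gate. An *idle* position has violation $\mathrm{locks}$ and no work.

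### 4.2. The Motor

Let $\Gamma$ be a Boolean circuit of polynomial size that maps strings to strings of the same length. The *motor* is a cyclic program that iterates $\Gamma$. Its registers hold a string $\zeta$, two $(N+1)$-bit numbers $Y$ and $Z$, a bit $\mathrm{stop}$, and scratch values. One round is as follows.

- Position 0 is idle. Position 1 has violation $\mathrm{locks}+\mathrm{stop}$ and no work.
- The remaining positions below $L$ compute $\zeta:=\Gamma(\zeta)$ and $Y:=Z-1$ by gates, without writing to $Z$.
- The positions from $L$ onward compute $Z:=Y$ and $\mathrm{stop}:=[Z=0]$, without writing to $Y$.

We pad with idle positions so that $L-1$, $L$ and $2L-1$ are idle.

For $1\le n\le N$, the motor of *order* $n$ has $B=3$ and

$$T_p=\begin{cases}2LZ+2L-p,&p<L,\\ 2L(Y+1)+2L-p,&p\ge L.\end{cases}$$

Only the lowest $n+1$ bits of $Y$ and $Z$ enter this formula, so we take $T_{\max}=2L(2^{n+1}+1)$. Let $\Phi_n$ be the potential (2). The motor is *started on* $\zeta$ at position 0, with $Y=Z=2^n$, $\mathrm{stop}=0$ and all locks zero. Define its *exit function* by

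$$e=\sum_jt_j+(1-\mathrm{stop})+\mathrm{locks}. \tag{3}$$

**Lemma 3.** *Every maximal sequence of $\Phi_n$-increasing flips from this start has at least $2^n$ flips and ends with $\Gamma^{2^n}(\zeta)$ stored. At each assignment visited, every flip changes $\Phi_n$ by a nonzero integer. The function $e$ vanishes at the last assignment and at no earlier one.*

*Proof.* Within each half of a round, the number that determines $T_p$ is frozen. At the boundary between $L-1$ and $L$ we have $Y=Z-1$. At the boundary between $2L-1$ and 0 we have $Y=Z$. By induction along the sequence, $T_{p-1}=T_p+1$ and $T_{p+1}=T_p-1$ always hold at the current position $p$.

Lemma 2 now shows that the gates are executed in order and that every flip changes $\Phi_n$. Each round applies $\Gamma$ once and lowers $Z$ by one. After $2^n$ rounds the motor is at position 0 with $\mathrm{stop}=1$ for the first time. There every flip lowers $\Phi_n$. □

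Each term of $\Phi_n$ depends on at most five variables. Expand it over all assignments to these variables, keeping zero coefficients. This gives

$$\Phi_n=\sum_{C\in\mathcal C}W_C^{(n)}[C],\qquad |\mathcal C|\le S,\qquad |W_C^{(n)}|\le S2^n. \tag{4}$$

Here $S$ is a polynomially bounded integer, the coefficients are integers, and the list $\mathcal C$ of conjunctions does not depend on $n$. Exactly one conjunction of each term is true, so $\sum_{C\in\mathcal C}[C]$ is constant.

We use a circuit $\Gamma$ with two modes, selected by a bit of $\zeta$.

- In *search mode*, $\zeta$ contains a target and $2N$ integers $x_{i,b}$ ($i\le N$, $b\in\{0,1\}$), all of $4N$ bits. Successive rounds enumerate $\pi\in\{0,1\}^N$ in binary order, with $\pi_1$ as the lowest bit. They retain a $\pi$ for which $\sum_ix_{i,\pi_i}$ is closest to the target. A table with $n$ pairs, padded with zeros, is searched in $2^n$ rounds.
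- In *simulation mode*, a round performs one step of a fixed Turing machine on $N$ tape cells. Halting configurations are left unchanged.

The motor and the number $S$ are now fixed. They do not depend on any parameter introduced below.

### 4.3. Comparisons and Runs

The coefficients in (4) must be assembled from random costs. Put the motor variables in $V_1$, and introduce *probes* $y_1\in V_1$ and $y_2\in V_2$. A *fine application* $k$ has its own *selectors* $s_{ki},s'_{ki}\in V_i$ for $i=1,2$, and the gain function

$$f_k=\mathrm{Eq}\bigl(\{y_1,s_{k1},s'_{k1}\}\cup C_k\bigr)+\mathrm{Eq}\bigl(\{y_2,s_{k2},s'_{k2}\}\bigr). \tag{5}$$

The application is *plain* if $C_k=\emptyset$. Otherwise $C_k$ is the set of literals of an entry $C\in\mathcal C$, and the application has *type* $C$. Side $i$ of $k$ is *high* if both its selectors are 1, *low* if both are 0, and *off* otherwise. A side that is off contributes nothing. The total gain of the fine applications is the *fine gain*. It supports two operations.

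**Comparison.** A *form* $X$ is a nonempty signed sum of the costs of distinct fine applications. At most one of them may be non-plain, and that one must have positive sign. Almost surely no form equals zero, and we assume this throughout.

Set the positive applications of $X$ high on side 1 and low on side 2. Do the reverse for the negative ones, and turn all other sides off. If $X$ contains an application of type $C$, set the motor variables to satisfy $C$. Then raising $y_1$ from 0 to 1 changes the fine gain by $X$, and raising $y_2$ changes it by $-X$. Exactly one of these flips is increasing, and it reveals the sign of $X$.

This step uses a particular feature of the SaaSCP: the same cost $c_k$ is charged on different clusters.

**Run.** A *calibration of order* $n$ chooses, for each $C\in\mathcal C$, a set of applications of type $C$ whose total cost $X_C$ satisfies

$$\bigl|X_C-\alpha-\beta W_C^{(n)}\bigr|\le\frac{\beta}{2S}. \tag{6}$$

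The numbers $\alpha$ and $\beta>0$ must be common to all $C$. Set $y_1=1$, set the chosen applications high on side 1, and turn all other sides off. The offset $\alpha$ cancels because $\sum_C[C]$ is constant. A motor flip therefore changes the fine gain by $\beta\,\Delta\Phi_n$, up to an error of $\beta/2$. By Lemma 3, the flips of a started motor that increase the fine gain are exactly those that increase $\Phi_n$. They compute $\Gamma^{2^n}(\zeta)$.

### 4.4. Basic Algorithm

**Proposition 1.** *There is a deterministic algorithm that uses polynomially many fine applications and finds a calibration of order $N$ with probability $1-o(1)$. Its only access to the costs is a fixed sequence of polynomially many comparisons and runs. The arguments of each operation are computed in polynomial time from the earlier answers. On the success event, every run uses a valid calibration.*

The rest of this subsection proves the proposition. Let $Q$ be the least power of two with $Q\ge20N^2S^2$, and put

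$$n_0=\lceil\log_2N\rceil,\qquad J_n=n+\log_2Q,\qquad \varepsilon_n=2^{-J_n},\qquad M=N^4Q.$$

For $n\le N$ we have $J_n\le2N$. Each task below has its own *fresh* applications, reserved for it in advance.

**1. Initialization phase.** By comparisons, find the largest of $N$ fresh plain costs. Call it $U$; it serves as the unit of measurement. Also reserve a *sample* of $N^3$ plain costs. With probability $1-o(1)$ we have $U\in[3/4,1]$ and, by Chebyshev's inequality, the sample average is within $1/N$ of $\mu$. Assume both.

A *ruler of order* $n$ consists of forms $R_0=U,R_1,\dots,R_{J_n}$ on disjoint sets of plain applications such that

$$\sum_j\bigl|R_j/U-2^{-j}\bigr|\le\varepsilon_n. \tag{7}$$

A ruler can *read* any fine cost $c$ that it does not contain. For $j=0,\dots,J_n$, set $b_j=1$ if $c>\sum_{i<j}b_iR_i+R_j$, and $b_j=0$ otherwise. The reading is $\hat c=\sum_jb_j2^{-j}$.

The last digit 1 shows that $c/U\ge\hat c-\varepsilon_n$. The last digit 0 shows that $c/U\le\hat c+2\varepsilon_n$. If either digit does not occur, the corresponding bound follows from $0\le c/U\le2$. Hence

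$$|c/U-\hat c|\le2\varepsilon_n. \tag{8}$$

For $n=n_0,\dots,N$, stage $n$ builds a ruler and a calibration of order $n$. It uses the following subroutine.

**2. Generating candidates.** A *block* consists of $2n$ entries $\xi_{i,b}$, with $i\le n$ and $b\in\{0,1\}$. In a plain block, each entry is the difference of two fresh plain costs. In a block of type $C$, each entry is one fresh cost of type $C$. In both cases the entries are independent and identically distributed, with density at most $\phi$. Write $X_\pi=\sum_i\xi_{i,\pi_i}$ for $\pi\in\{0,1\}^n$.

A *target* is a real number $\theta$, determined by previously used costs, with $|\theta-n\,\mathbb E\xi|\le3$. The algorithm need not know $\theta$. It must know a multiple $\hat\theta$ of $\varepsilon_n$ with $|\theta/U-\hat\theta|\le\varepsilon_n$.

The subroutine takes $M$ fresh blocks of the required kind and returns one *candidate* $X_\pi$ from each.

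- If $n=n_0$, it takes $\pi=0$.
- If $n>n_0$, it reads all costs of the block with the ruler of order $n-1$. This gives estimates $\hat X_\pi$ of $X_\pi/U$. It then finds a $\pi$ minimizing $|\hat X_\pi-\hat\theta|$ by two consecutive runs of order $n-1$ in search mode. In units of $\varepsilon_n$, all numbers involved fit in $4N$ bits.

**Lemma 4.** *Let $\eta=U\varepsilon_n/(8N)$. Condition on all previously used costs, and suppose that the earlier stages succeeded. With probability at least $1-e^{-N/22}$, some candidate lies in $[\theta-\eta,\theta]$.*

*Proof.* We use the local limit theorem for densities (Petrov, 1975, Chapter VII). It states that, for independent identically distributed variables with bounded density and finite positive variance, the density of the standardized sum converges uniformly to the standard normal density. Since $n_0\le n\le N$, the density of $X_\pi$ is at least $\kappa/\sqrt N$ within distance 4 of its mean. Here $\kappa>0$ depends only on the distribution. Thus

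$$\Pr\bigl[X_\pi\in[\theta-\eta,\theta]\bigr]\ge\kappa\eta/\sqrt N. \tag{9}$$

If $n=n_0$, then $2^n\le2N$, and a block succeeds with probability at least $\eta/N\ge2^n\eta/(2N^2)$.

Now let $n>n_0$, and put $\Delta=20N\varepsilon_n$, so that $2^n\Delta\le1/N$. Let $\mathcal E_\pi$ be the event that $X_\pi\in[\theta-\eta,\theta]$ and no other sum of the block is within $\Delta$ of $\theta$. These events are disjoint.

Suppose that $\pi$ and $\pi'$ differ in coordinate $i$. Given all entries except $\xi_{i,0}$ and $\xi_{i,1}$, the sums $X_\pi$ and $X_{\pi'}$ are independent with densities at most $\phi$. So the probability that $X_\pi\in[\theta-\eta,\theta]$ and $|X_{\pi'}-\theta|\le\Delta$ is at most $2\phi^2\eta\Delta$. With (9), this gives

$$\Pr\Bigl[\bigcup_\pi\mathcal E_\pi\Bigr]\ge2^n\eta\Bigl(\frac{\kappa}{\sqrt N}-\frac{2\phi^2}{N}\Bigr)\ge\frac{2^n\eta}{N}.$$

By (8), each estimate $\hat X_{\pi}$ has error at most $8n\varepsilon_n$. On $\mathcal E_\pi$ we therefore have $|\hat X_\pi-\hat\theta|\le(8n+2)\varepsilon_n$. The returned sum is then within $(16n+3)U\varepsilon_n\le\Delta$ of $\theta$, so it is $X_\pi$.

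In both cases, the blocks succeed independently, each with probability at least

$$\frac{2^n\eta}{2N^2}=\frac{U}{16N^3Q}\ge\frac1{22N^3Q}.$$

The claim follows from $M=N^4Q$. □

**3. Ruler phase of stage $n$.** Start with $R_0=U$. Suppose that $R_{j-1}$ is within $4\eta$ of $2^{-(j-1)}U$. Generate two lists of candidates from plain blocks, for the targets $R_{j-1}/2$ and $R_{j-1}/2-\eta$. The estimate $\hat\theta=2^{-j}$ is valid for both.

Consider all pairs $(X,X')$, with $X$ from the first list and $X'$ from the second, that satisfy

$$X'<X\qquad\text{and}\qquad X+X'<R_{j-1}.$$

Let $R_j$ be the largest $X'$ in such a pair. To find it, test both inequalities for all pairs and compare all members of the second list with one another.

Every such pair has $X'<R_{j-1}/2$. The two candidates promised by Lemma 4 form such a pair, with $X'\ge R_{j-1}/2-2\eta$. Hence $R_j$ is within $2\eta$ of $R_{j-1}/2$, and so within $4\eta$ of $2^{-j}U$. Since $4\eta J_n\le U\varepsilon_n$, the new ruler satisfies (7).

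**4. Calibration phase of stage $n$.** Read the sample with the new ruler. Let $\omega$ be $n$ times the average reading, rounded to a multiple of $\varepsilon_n$. Then

$$|U\omega-n\mu|\le1+(2n+1)\varepsilon_n\le2.$$

Put $\delta=10NS\varepsilon_n$. By (4), $\delta|W_C^{(n)}|\le10NS^2/Q\le1$. For each $C\in\mathcal C$ we may therefore generate candidates of type $C$ with

$$\hat\theta=\omega+\delta W_C^{(n)},\qquad\theta=U\hat\theta.$$

Read the $n$ costs of each candidate with the new ruler, and choose the candidate whose total reading is closest to $\hat\theta$. The candidate promised by Lemma 4 has a total reading within $(2n+1)\varepsilon_n$ of $\hat\theta$. So the chosen candidate $X_C$ satisfies

$$|X_C/U-\hat\theta|\le(4n+1)\varepsilon_n\le\delta/(2S).$$

This is (6) with $\alpha=U\omega$ and $\beta=U\delta$.

All stages together generate at most $N(4N+S)$ lists. By Lemma 4, the probability that any of them is the first to fail is $o(1)$. The number and order of the operations do not depend on the answers. This proves Proposition 1. □

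## 5. Execution by Local Search

We append to the calibration algorithm one run of order $N$ in simulation mode, and store whether the Turing machine accepted. We now make a descent execute this extended algorithm.

### 5.1. The Controller

The *controller* is a second program in the sense of Section 4.1. It has its own counter and registers, all in $V_0$. In this section, $t$, $L$ and $\mathrm{locks}$ refer to the controller, and $T_p=2L-p$. We add two *latches* $z_1,z_2\in V_0$. The latches and the variables in $V_1\cup V_2$ are called *peripheral*.

Position 0 has violation 0 and work $\mathrm{locks}$, and position 1 is idle. These two positions make the registers consistent, whatever their initial values. The computations between operations are Boolean circuits of polynomial size and are executed by gates. Every register is written before it is read.

Before an operation, gates compute the required initial value of each peripheral variable $v$ into a register $r_v$. The operation then occupies four positions:

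| Position | Violation | Work |
|---|---|---|
| load | $\mathrm{locks}$ | $\sum_v[v\ne r_v]$ |
| verify | $\mathrm{locks}+\sum_v[v\ne r_v]$ | $0$ |
| release | $\mathrm{locks}+\sum_{v\text{ not released}}[v\ne r_v]$ | $w$ |
| hold | $\mathrm{locks}+e$ | $0$ |

For a run, the motor variables are released, $w=0$, and $e$ is the motor's exit function (3). For a comparison, the probes and latches are loaded with 0 and released, and

$$w=\sum_{i=1}^2(\bar z_i+2z_i\bar y_i),\qquad e=[z_1=z_2].$$

Thus raising $z_i$ lowers the work if $y_i=1$ and increases it if $y_i=0$.

After the hold position, gates copy the answer from the motor or from $z_1$ into registers. We add $e$ to the violations of these gates. This freezes their inputs, because flipping an input at a zero of $e$ makes $e$ positive.

All positions after the last gate, including position $2L-1$, have constant violation 1. Choose $B$ to exceed every work value. Let $\Psi$ be the controller's potential, and let $E$ be an integer exceeding $\max|\Psi|$. Both $E$ and the coefficients of $\Psi$ are polynomially bounded.

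### 5.2. The Switch

A start could place the controller at its last position. To defeat such starts we add variables $g,b_1,\dots,b_4\in V_0$. Let $\lambda$ be the number of the $b_i$ that equal $g$, and let $|t|$ be the number of ones in the controller's counter. Define

$$\Theta=E\lambda+\begin{cases}-2E|t|,&\lambda\in\{0,2\},\\-4E|t|,&\lambda\in\{1,3\},\\ \Psi,&\lambda=4.\end{cases} \tag{10}$$

The controller operates only at $\lambda=4$, and leaving $\lambda=2$ will require its counter to be reset.

We express $\Theta$ through conjunctions. It is a sum of terms $\chi f$, where the *guard* $\chi$ is a conjunction of the five switch variables and at most two counter bits, and $f$ is an integer function of at most three data variables. In the terms that come from $2z_i\bar y_i$, we also put $z_i$ in the guard. Write

$$\chi f=\chi\cdot(f-\min f)+\chi\cdot\min f.$$

The first summand is a nonnegative integer combination of conjunctions that contain $\chi$. Up to a constant, the second is a nonnegative integer combination of conjunctions on the guard variables alone. Allowing repetitions, we obtain

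$$\Theta=\text{constant}+\sum_{j=1}^{A}[G_j],$$

with $A$ polynomial. Each conjunction $G_j$ has at most ten literals and meets at most one of $V_1,V_2$. If it contains a variable of $V_1\cup V_2$, then it contains the guard of a term in which that variable occurs.

Let $F$ be the number of fine applications, and put $\Lambda=(N^2A+NF)^2$. For each $j$, create $\Lambda$ *coarse* applications with gain function $[G_j]$, and let $\sigma_j$ be their total cost. Finally, create $(NA\Lambda)^2$ applications with gain function $g$, and equally many with gain function $\bar g$. Let $D$ be the total cost of the former minus that of the latter, and put $g^*=[D>0]$.

We call the whole construction a *module*. It is *sound* if the calibration algorithm succeeds on its fine costs and

$$\sum_j|\sigma_j-\Lambda\mu|\le NA\sqrt\Lambda,\qquad |D|>A\Lambda. \tag{11}$$

Since $\mathbb E|\sigma_j-\Lambda\mu|\le\sqrt\Lambda$, the first inequality fails with probability at most $1/N$. The standard deviation of $D$ is a constant multiple of $NA\Lambda$, so the second fails with probability $o(1)$ by the central limit theorem. Hence a module is sound with probability $1-o(1)$.

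**Lemma 5.** *In a sound module the following hold.*

1. *Flipping $g$ is improving exactly when it sets $g=g^*$.*
2. *Any other flip that changes $\Theta$ is improving exactly when it increases $\Theta$.*
3. *Suppose that $\lambda=4$ and the controller is at a release position. In a run, a motor flip changes only the fine gain. In a comparison, so does a flip of $y_i$ while $z_i=0$.*

*Proof.* The coarse applications cost at most $A\Lambda$ in total, and no fine gain function involves $g$. This gives part 1.

Any other flip changes the gain by $\Lambda\mu\,\Delta\Theta$, up to an error of

$$NA\sqrt\Lambda+F\le2\Lambda/N<\Lambda\mu.$$

Since $\Theta$ is integer-valued, part 2 follows.

In part 3, every $G_j$ that contains the flipped variable contains a false guard. It is therefore false both before and after the flip. □

A module is *triggered* by a start if at most two of the initial values of $b_1,\dots,b_4$ equal $g^*$. By symmetry, $g^*$ is uniformly distributed. Every fixed start therefore triggers the module with probability at least $1/2$.

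**Lemma 6.** *If a module is sound and triggered, every descent has at least $2^N$ flips and ends with the outcome of the final simulation in the controller's output register.*

*Proof.* We first show that the controller starts at position 0. Let $\lambda^*$ be the number of the $b_i$ that equal $g^*$. Initially $\lambda^*\le2$.

By (10) and Lemma 5, a flip from $\lambda=2$ to $\lambda=1$ is never improving. While $g\ne g^*$ we have $\lambda=4-\lambda^*$, so $\lambda^*$ remains at most 2. Every descent eventually has $g=g^*$, and then $g$ never changes again. At the first such moment, $\lambda\le2$.

An assignment with $\lambda<4$ is not locally optimal. If $|t|>0$, clearing a counter bit is improving. If $|t|=0$, increasing $\lambda$ is improving. So the descent must pass from $\lambda=2$ to $\lambda=3$. This flip changes $\Theta$ by $E-2E|t|$ and therefore requires $|t|=0$.

At $\lambda=3$ and $|t|=0$, neither setting a counter bit nor lowering $\lambda$ is improving. Thus the descent reaches $\lambda=4$ with the controller at position 0. It never leaves $\lambda=4$, since doing so changes $\Theta$ by $-E-4E|t|-\Psi<0$.

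From then on, Lemmas 2 and 5 govern the controller. Its violation stays zero, it never moves back, and it can advance exactly when the next violation is zero. At position 0 and at write and load positions, an improving flip exists until the required values are present. Peripheral variables that a position does not mention may change, but they are reloaded before they are used again. It remains to examine the release positions.

In a comparison, the selectors and motor variables are frozen. By Lemma 5 and Section 4.3, exactly one probe can rise, namely the one that indicates the correct sign. Its latch can rise afterwards. Neither flip can be undone, and the other probe and latch stay at 0. The controller can advance only when $z_1\ne z_2$, so it records the correct answer.

In a run, the selectors and probes are frozen. By induction, the earlier answers were correct, so soundness implies that the calibration is valid. By Lemma 5 and Section 4.3, the improving motor flips are exactly those that increase $\Phi_n$. By Lemma 3, the controller can advance exactly when the run is complete, and it records the correct result.

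The descent therefore executes the whole algorithm, after which the registers are frozen. The last run alone has at least $2^N$ flips. □

### 5.3. Proofs of Theorems 1 and 2

For Theorem 2, take a polynomial-space Turing machine for the language. Choose $N\ge|x|$, polynomial in $|x|$, so that on input $x$ the machine uses at most $N$ cells and $2^N$ steps. The controller starts the final run on its initial configuration. For Theorem 1 any machine will do.

Take $100N$ modules with disjoint variables and applications, and apply Lemma 1. An application given by a conjunction is requested by at most $10+3$ organizations, and a fine application by at most $8+3$. The construction takes polynomial time.

Fix a feasible start. The modules have independent costs. Each is triggered with probability at least $1/2$ and is unsound with probability at most $1/10$. By Hoeffding's inequality, with probability at least $1-2e^{-2N}\ge1-2^{-N}$, more than $40N$ modules are triggered and fewer than $20N$ are unsound.

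The gain is a sum over the modules, so every descent induces a descent in each module. Some module is both sound and triggered, and Lemma 6 proves Theorem 1.

For Theorem 2, approximate each module's $D$ to within 1 and use the sign to decide whether the module was triggered. By (11), this decision is correct for every sound module. Take the majority of the output registers of the modules judged to be triggered. More than $20N$ of them are sound and hold the correct answer, while fewer than $20N$ are unsound. □

**Remark 1.** The large demands in Lemma 1 serve only to make every feasible allocation encode an assignment. One may replace the powers of 3 by distinct positive integers of polynomial size, with $q$ polynomial and the four anchor demands distinct and above $q/2$. One may also raise the capacity by $1/3$ and perturb the demands by less than $1/3$ in total. From an allocation that encodes an assignment, the feasible moves are still exactly the twin interchanges. Both theorems then hold for all such starts.

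**Remark 2.** The proof also gives both theorems for single-bit flips on an unconstrained function $\sum_kc_kf_k$ on the Boolean cube. Each $f_k$ takes values in $\{0,1,2\}$ and depends on at most 11 variables.

## 6. Conclusion

We have shown that the requests and demands of a SaaS network can make local search slow even when the installation costs are independent and identically distributed. No cost-independent start and no pivot rule avoids this. An explanation of the fast convergence seen in experiments must therefore use more than the randomness of the costs and of the start.

The networks are specially constructed, and their size is a polynomial of high degree in $N$. The lower bound concerns exact local optima; approximate ones can be found efficiently (Orlin et al., 2004). It does not cover the full heuristic of van der Gaast et al. (2011), which also visits infeasible allocations and diversifies its search.

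Two questions remain open. The first is whether two clusters suffice. In that case no allocation offers two moves with opposite nonzero cost forms, so our comparison operation is unavailable. The second is whether the bound holds with an unlimited number of clusters when the search begins with one cluster per organization.
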